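# Dynamic Vickrey–Clarke–Groves Mechanism with Unknown Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential auctions in which allocations steer a Markovian market that never resets, and the number of rounds is unknown. Existing efficient mechanisms are tuned to one horizon or one discount factor, and the average-reward Vickrey–Clarke–Groves (VCG) mechanism is truthful only in the limit. For a known transition kernel, we construct one mechanism that is exactly dominant-strategy truthful for every discount factor at once. It is individually rational in every round and follows the average-reward VCG outcome with polylogarithmic regret. For an unknown kernel and any $\zeta>0$, we give a learning mechanism with $\widetilde O(\sqrt T)$ welfare regret in which a misreport gains at most $\zeta$ in total, for every discount factor. The regret is polylogarithmic in $1/\zeta$. We also prove two limits. With an unknown kernel, $\zeta=0$ forces linear regret. For bidders who stop at a fixed round $T$ unknown to the seller, regret of order $T^\beta$ forces gains from misreporting of order $T^{-\beta}$. Our mechanisms attain this trade-off up to logarithmic factors and, online, the additive $\zeta$.

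## 1 Introduction

The VCG mechanism maximizes social welfare while making truthful bidding a dominant strategy. Its dynamic extensions [1, 7] assume that the designer knows how the bidders weigh the future. In a long sequence of auctions he often does not. The market may close at an unknown time, and the bidders may differ in their patience and in their beliefs about that time.

For this reason, Leon and Etesami [15] model sequential auctions as an average-reward Markov decision process (MDP) without resets. They define an infinite-horizon VCG mechanism and learn it with regret $\widetilde O(\epsilon T+T^{2/3})$. Their truthfulness guarantees concern the limit of time averages. Over $T$ rounds, their bound on the gain from misreporting is $\widetilde O(T^{2/3})$. Even their offline mechanism can be manipulated by a bidder with any discount factor below one.

We ask whether an efficient dynamic mechanism can be truthful without knowing the horizon. To see the difficulty, suppose that an allocation costs a bidder $c$ today and, by moving the market, is worth $y$ to her tomorrow. Long-run efficiency calls for it when $y>c$. Truthfulness for discount factor $\gamma$ requires the discounted allocation to be, almost everywhere, a monotone function of $\gamma y-c$. No nonconstant stationary rule meets this requirement for two values of $\gamma$. Unlike a transition probability, $\gamma$ cannot be estimated from the trajectory.

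Our solution uses the timing of allocations. We prescribe the generating function of the state-action distributions so that its value at each $\gamma$ is the gradient of a convex function of the bids. The main work is to make the coefficients of this series valid probabilities that are nearly efficient. We then show that the resulting policies are analytic in the transition kernel, which lets us reproduce them from one trajectory with negligible bias. Our contributions are as follows.

- For a known MDP, we give a mechanism that is exactly truthful for all discount factors simultaneously, with polylogarithmic welfare, seller and bidder regret (Theorem 1).
- For an unknown MDP, we give a learning mechanism with $\widetilde O(\sqrt T)$ welfare regret and arbitrarily small total gain from misreporting. Another tuning makes all three regrets $\widetilde O(T^{2/3})$ (Theorem 2).
- We determine the trade-off between regret and gain when the horizon is deterministic and unknown (Theorem 3).
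- We show that exact truthfulness for an interval of discount factors is incompatible with learning the kernel, even if the only unknown is a two-state exogenous chain (Theorem 4).

Throughout, bidders *participate by bids* in the sense of [13, 15]: each submits one reward table at the start. We do not treat bidders who report noisy rewards in each round, and we make no claim about computation time.

### Related Works

Learning of VCG mechanisms was studied for bandits in [13], for episodic MDPs in [17], and for average-reward MDPs in [15]. The guarantees for MDPs allow a gain from misreporting that grows with $T$. Exact truthfulness with unknown click rates is studied in [4, 5], and exact incentive compatibility from samples in [9]. Huh and Kandasamy [12] obtain incentive compatibility in online mechanism learning for agents with limited long-sightedness. Bergemann and Bojko [6] remove the common prior from [1, 7] by having agents report their own kernels.

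The closest work on unknown horizons concerns auctions with online supply. There, truthfulness for every supply rules out a constant welfare approximation for universally truthful mechanisms [3], and any finite approximation for deterministic multi-parameter mechanisms [8]. Theorem 3 is a quantitative counterpart for controlled markets and truthfulness in expectation. Theorem 1 shows that the obstruction disappears when the horizon has a constant but unknown hazard rate.

We use several known ideas:

- convex potentials and cyclic monotonicity [18], and regularized VCG [11];
- logarithmic barriers on occupancy measures [14], and the comparison of points on a central path [19];
- convolutions of uniform distributions with controlled derivatives [10];
- bias reduction by Taylor expansion with independent samples [16];
- the polynomial dependence of expected allocations on unknown probabilities [5].

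**Notation.** We write $[z^t]F$ for the coefficient of $z^t$ in a power series $F$. Products, quotients and inequalities of vectors are entrywise. An unmarked norm is the sum of the absolute values of the entries. The symbol $\widetilde O$ hides polynomial factors in $n,S,A,1/\alpha,\log T$ and $\log(1/\zeta)$, whose degree may depend on the fixed exponent $\beta$.

## 2 Problem Formulation

We use the model of [15]. There are $n$ bidders, a seller, $S$ states, $A$ allocation actions, a transition kernel $P$ and a fixed initial state $s^0$. Put $m=SA$. Bidder $i$ has a private reward table $r_i\in[0,1]^m$. The seller knows his own table $r_0\in[0,1]^m$.

**Assumption 1.** For a known $\alpha>0$, we have $P(s'|s,a)\ge\alpha$ for all $s,a,s'$.

Each bidder submits a sealed bid $b_i\in[0,1]^m$. In round $t=0,1,\dots$, the seller observes $s^t$, chooses $a^t$ and charges payments $p_i^t$. The state then moves according to $P$. A *mechanism* makes these choices as a measurable, possibly randomized function of the bids and the history. In the *offline* setting it also knows $P$, and in the *online* setting it does not. It is never told a horizon or a discount factor.

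Write $B=r_0+\sum_ib_i$ and $B_{-i}=B-b_i$, and define $R$ and $R_{-i}$ likewise from the true rewards. Let $u_{i,t}(b)=\mathbb E[r_i(s^t,a^t)-p_i^t]$ under the bid profile $b$.

**Definition 1 (Gain from misreporting).** For weights $\omega_t\ge0$, the gain is
$$\sup_{i,\,r_i,\,b_i,\,b_{-i}}\ \sum_{t\ge0}\omega_t\big[u_{i,t}(b_i,b_{-i})-u_{i,t}(r_i,b_{-i})\big].$$
We denote it by $\mathrm{Gain}_\gamma$ when $\omega_t=\gamma^t$, and by $\mathrm{Gain}(T)$ when $\omega_t=\mathbb I\{t<T\}$. The weighted sums of expected payments are required to converge absolutely.

Thus $\mathrm{Gain}_\gamma=0$ means that truthful bidding is a dominant strategy for a bidder with discount factor $\gamma$. Equivalently, she believes that the market closes with probability $1-\gamma$ in each round.

**Definition 2 (Individual rationality).** A mechanism is *individually rational in every round* if $p_i^t\le b_i(s^t,a^t)$ always holds.

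Let $\Delta(P)$ be the set of stationary state-action distributions, and let $J^*(\xi)=\max_{\rho\in\Delta(P)}\langle\xi,\rho\rangle$. The infinite-horizon VCG mechanism of [15] has average welfare $J^*(R)$ and gives bidder $i$ average utility $J^*(R)-J^*(R_{-i})$. Under truthful bids, define
$$
\begin{aligned}
\texttt{Reg-SW}(T)&=TJ^*(R)-\mathbb E\sum_{t<T}R(s^t,a^t),\\
\texttt{Reg-BID}(T)&=\sum_{i=1}^n\sum_{t<T}\big[J^*(R)-J^*(R_{-i})-u_{i,t}(r)\big],\\
\texttt{Reg-SELL}(T)&=\texttt{Reg-SW}(T)-\texttt{Reg-BID}(T).
\end{aligned}
$$

## 3 Preliminaries

Let $\Gamma=(n+1)SA/\alpha$. The letter $c$ denotes positive absolute constants, and $C$ denotes quantities in $[1,\Gamma^c]$. Both may change between occurrences. A *complex kernel* is a complex array $P'(s'|s,a)$ whose rows sum to one. The proofs for this section are in Appendix A.

Define the $m\times m$ matrices $M$ and $G$ by
$$(Mx)(s',a')=\frac1A\sum_{s,a}x(s,a)P(s'|s,a),\qquad (Gx)(s,a)=x(s,a)-\frac1A\sum_{a'}x(s,a').$$
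Under uniformly random actions, let $\bar x_t$ be the law of $(s^t,a^t)$, and let $\bar\rho\ge\alpha/A$ be its limit. Define the matrix series $W$ and $Q$ by
$$W(z)=I+\sum_{l\ge1}(z^l-1)M^lG=I+(1-z)Q(z).\tag{1}$$
The vector $W(\gamma)^\top B$ is the bid $B$ with the delayed effects of each action discounted by $\gamma$.

**Lemma 1.**

(a) Suppose that $x_0=\bar x_0$, $x_t\ge0$ and $x_t-Mx_{t-1}\in\operatorname{range}G$ for all $t\ge1$. Then $x_t$ is the law of $(s^t,a^t)$ under the policies $\pi_t(a|s)=x_t(s,a)/\sum_{a'}x_t(s,a')$.

(b) For $\rho\in\Delta(P)$, we have $W(z)\rho-\bar\rho=(I-zM)^{-1}G\rho$.

(c) Consider complex kernels $P'$ whose rows are within $\epsilon\le\alpha/2$ of those of $P$. On this set $\bar\rho$ and $[z^j]Q$ are analytic, $\|\bar\rho(P')-\bar\rho(P)\|\le C\epsilon$, and $\|[z^j]Q\|\le C(1-\alpha/2)^j$. For real $P'$, the value $J^*(B)$ changes by at most $C\epsilon$.

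For $d\ge1$, define the regularized welfare
$$f_d(\xi;P)=\max_{\rho\in\Delta(P)}\Big\{\langle\xi,\rho\rangle+\frac1d\sum_{s,a}\log\rho(s,a)\Big\},$$
and let $\rho_d(\xi;P)$ be its maximizer. For $\lambda=(J,V)\in\mathbb R\times\mathbb R^S$ with $V(s^0)=0$, put
$$(\Theta_P\lambda)(s,a)=J+V(s)-\sum_{s'}P(s'|s,a)V(s').$$

**Lemma 2.** Write $\rho=\rho_d(\xi;P)$. In (a)–(c), assume $\|\xi\|_\infty\le n+1$.

(a) There is $\lambda=(J,V)$ with $\|\lambda\|\le C$ and
$$\xi+\frac1{d\rho}=\Theta_P\lambda.\tag{2}$$
Moreover $\rho\ge1/(Cd)$, $|J-J^*(\xi)|\le m/d$ and $|f_d(\xi)-J^*(\xi)|\le C(1+\log d)/d$.

(b) If $d'$ and $d$ are within a factor $C$, then so are $\rho_{d'}(\xi;P)$ and $\rho$, entrywise.

(c) Let $\epsilon\le1/C$. The functions $\rho_d$ and $f_d$ extend analytically to the complex pairs $(\xi',P')$ with
$$d\|\xi'-\xi\|_\infty\le\epsilon,\qquad d\rho(s,a)\,\|P'(\cdot|s,a)-P(\cdot|s,a)\|\le\epsilon\quad\forall s,a.$$
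On this set, $|\rho_d(\xi';P')-\rho|\le C\epsilon\rho$ and $|f_d(\xi';P')-f_d(\xi;P)|\le C\epsilon/d$.

(d) On $\mathbb R^m$, the function $f_d$ is smooth and convex, $\nabla f_d=\rho_d$, and
$$v^\top\nabla^2f_d(\xi)v=d\min_\lambda\|\rho\,(v-\Theta_P\lambda)\|_2^2\le d\|v\|_2^2 .$$

We also need a noise density whose derivatives are all controlled by the density itself.

**Lemma 3.** For each integer $p\ge10$ and each $\sigma\in(0,1]$, there is a positive probability density $g$ on $\mathbb R^m$ that extends to an entire function and satisfies, for every multi-index $\nu$,
$$|\partial^\nu g|\le(cp/\sigma)^{|\nu|}g,\qquad\int_{\|Z\|_\infty>\sigma}(1+\|Z\|_\infty)g(Z)\,dZ\le me^{-p}.$$

## 4 Offline Discount-Free VCG Mechanism

Fix $\beta\in[0,1)$ and $\zeta\in(0,1/2]$. In the offline setting one may take $\zeta=1/2$. Let $\kappa=1/\lceil\Gamma^{c_1}\rceil$ for a large absolute constant $c_1$. None of the finitely many quantities $C$ below depends on $\kappa$, so we may assume $C\kappa\le1/100$ for all of them.

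*Episode* $K$ consists of the rounds $2^K\le t<2^{K+1}$. The state is not reset between episodes. Set
$$\Lambda_k=\frac{k+\lceil\log(1/\zeta)\rceil}{\kappa},\quad d_k=\frac{2^{(1-\beta)k}}{\Lambda_k^{10}},\quad\sigma_k=\frac\kappa{d_k},\quad H_k=\frac{2^k}{\Lambda_k},\quad L_k=\Big\lfloor\frac{2^k}{\Lambda_k^2}\Big\rfloor .$$
Let $k_0$ be the least integer such that $d_k\ge1/\kappa$ for all $k\ge k_0-3$. Then $k_0\ge4$, $2^{k_0}=\widetilde O(1)$ and $d_{k_0}\le16/\kappa$. Also, $H_k$ is nondecreasing, and consecutive values of $d_k$ are within an absolute factor.

We abbreviate $f_{d_k}$ and $\rho_{d_k}$ to $f_k$ and $\rho_k$. Let $g_k$ be the density of Lemma 3 with $p=\Lambda_k$ and $\sigma=\sigma_k$.

In episode $K\ge k_0$, we call a quantity *negligible* if its size is at most $2^{cK}e^{-\alpha\Lambda_K/c}$. Since $C,\Lambda_K,d_K\le2^K$, multiplying by these factors preserves negligibility. By the choice of $\kappa$, each negligible quantity below is at most $\zeta8^{-K}$.

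### 4.1 Time Windows

The precision $d_k$ is phased in and out gradually. For $k\ge k_0-1$, let
$$w_k(z)=\prod_{j=1}^{L_k}\frac{1+z+\dots+z^{n_j-1}}{n_j},\qquad n_j=\lceil L_k/j\rceil .$$
This is a probability generating function of degree at most $L_k(1+\log L_k)\le H_k$. For $k\ge k_0$, let
$$\tilde c_k(z)=\frac{z^{2^k}w_{k-1}(z)-z^{2^{k+1}}w_{k+1}(z)}{1-z},\qquad c_k(z)=w_k(z)\tilde c_k(z)=\sum_tc_{k,t}z^t .$$
The coefficients of each series are differences of two ordered distribution functions. They therefore lie in $[0,1]$ and vanish outside $[2^k,3\cdot2^k)$. Moreover, $c_{k,t}=1$ for $2^k+2H_k\le t<2^{k+1}$. The sum over $k$ telescopes, so $\bar c_t=1-\sum_kc_{k,t}$ lies in $[0,1]$ and vanishes for $t\ge2^{k_0+1}$.

For a power series $F$, let $\|F\|_{(k)}=\sum_t\|[z^t]F\|e^{t/H_k}$. This norm is submultiplicative, and Lemma 1(c) gives $\|Q\|_{(k)}\le C$. The next lemma shows that $w_k$ absorbs a $z$-dependent shift of the noise. The lemmas of this section are proved in Appendix B.

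**Lemma 4.** Let $k\ge k_0$, and let $q$ be a complex vector series with $\|q\|_{(k)}\le C$. For every $Z\in\mathbb R^m$,
$$w_k(z)\,g_k\big(Z-(1-z)q(z)\big)=g_k(Z)\big(w_k(z)+\mathcal E_Z(z)\big),$$
where $\|\mathcal E_Z\|_{(k)}\le\kappa$, $\|(1-z)(w_k+\mathcal E_Z)\|_{(k)}\le44/L_k$, and $\int g_k(Z)\mathcal E_Z\,dZ=0$.

### 4.2 Allocation and Payments

**Definition 3 (Discount-free VCG mechanism).** For $B\in[0,n+1]^m$, put
$$\mu_{k,Z}(z)=c_k(z)\,g_k\big(Z-(1-z)Q(z)^\top B\big).$$
With $\bar X(z)=\sum_t\bar x_tz^t$, define $x_t(B)=[z^t]X(z;B)$ and $\varphi_t(B)=[z^t]\Phi(z;B)$ by
$$X(z;B)=\bar X(z)+\sum_{k\ge k_0}\int\mu_{k,Z}(z)\big[W(z)\rho_k(B+Z)-\bar\rho\big]dZ,\tag{3}$$
$$\Phi(z;B)=\langle B,\bar X(z)\rangle+\sum_{k\ge k_0}\int\mu_{k,Z}(z)\big[f_k(B+Z)-\langle B,\bar\rho\rangle\big]dZ.\tag{4}$$
In round $t$, the seller uses the policy $\pi_t(a|s)=x_t(s,a)/\sum_{a'}x_t(s,a')$ and charges
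$$p_i^t=b_i(s^t,a^t)-\big[\varphi_t(B)-\varphi_t(B_{-i})\big].\tag{5}$$

We must show that $\pi_t$ is a policy. For $t$ in episode $K\ge k_0$, call $k$ *recent* if $k\in\{K-1,K\}$ and $k\ge k_0$. Define the truncations
$$
\begin{aligned}
x'_t&=\bar c_t\bar\rho+[z^t]\sum_{k\text{ recent}}\int_{\|Z\|_\infty\le\sigma_k}\mu_{k,Z}\,W\rho_k(B+Z)\,dZ,\\
\varphi'_t&=\bar c_t\langle B,\bar\rho\rangle+[z^t]\sum_{k\text{ recent}}\int_{\|Z\|_\infty\le\sigma_k}\mu_{k,Z}\,f_k(B+Z)\,dZ.
\end{aligned}\tag{6}
$$
We write $x'_t(P')$ and $\varphi'_t(P')$ when all ingredients of (6) are evaluated at the kernel $P'$. From now on, $\rho_k$ without arguments means $\rho_k(B;P)$. Put
$$y_t=\bar c_t\bar\rho+\sum_kc_{k,t}\rho_k,\qquad|h|_K=\max_{s,a}d_K\rho_K(s,a)\|h(\cdot|s,a)\|.$$

**Lemma 5.** Let $t$ be in episode $K\ge k_0$.

(a) We have $y_t\ge\rho_K/C$. If $K>k_0$, then also $y_t\le C\rho_K$.

(b) The differences $x_t-x'_t(P)$ and $\varphi_t-\varphi'_t(P)$ are negligible.

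(c) On the complex kernels with $|P'-P|_K\le2\kappa$, the truncations are analytic, and
$$|x'_t(P')-y_t|\le y_t/10,\qquad|\varphi'_t(P')-J^*(B)|\le C\Lambda_K/d_K .$$
Here $J^*$ refers to the true kernel $P$.

**Theorem 1.** Under Assumption 1, for every $\beta\in[0,1)$, the discount-free VCG mechanism is well defined and has the following properties.

1. $\mathrm{Gain}_\gamma=0$ for every $\gamma\in[0,1)$.
2. It is individually rational in every round, and its payments lie in $[-1,1]$. Each bidder's expected discounted payment is nonnegative for every $\gamma$.
3. For every $T$, all three regrets are $\widetilde O(T^\beta)$ in absolute value. For $\beta=0$ they are polylogarithmic in $T$.
4. For every $T$, $\mathrm{Gain}(T)\le\widetilde O(T^{-\beta})$.

The proof is in Appendix C.

**Remark 1.** Different bidders may have different discount factors. By integrating over $\gamma$, truthful bidding is also dominant for any summable weights that are a mixture of geometric sequences. This includes quasi-hyperbolic discounting and uncertainty about a constant hazard rate.

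## 5 Online Learning for the Discount-Free VCG Mechanism with Unknown MDP

Now let $P$ be unknown, and let $\beta\in[1/2,1)$. Substituting an estimate of $P$ into Definition 3 would introduce a bid-dependent bias. We instead use nearly unbiased estimates of the offline policy and payments. Nearby rounds use independent data, so that the law of the trajectory is also reproduced accurately. The lemmas of this section are proved in Appendix D.

### 5.1 Estimators

Let $N_t(s,a)$ count the visits to $(s,a)$ in rounds up to $t-2$. Let $\hat P_t$ be the empirical kernel of these visits, with each row replaced by a nearest distribution whose entries are at least $\alpha$. Rows without data are uniform. For $t$ in episode $K\ge k_0-3$, put $\hat\rho_t=\rho_K(B;\hat P_t)$.

For episode $K\ge k_0$, the *pilot* is $(\hat P,\hat\rho)=(\hat P_{2^{K-1}},\hat\rho_{2^{K-1}})$. From the earliest transitions out of each $(s,a)$ in rounds $[2^{K-1},3\cdot2^{K-2})$, form $\Lambda_K^2$ batches, each of size
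$$\lceil\Lambda_K^{10}d_K^2\,\hat\rho(s,a)\rceil .$$
This gives $\Lambda_K^2$ empirical kernels, which we divide into $\Lambda_K$ equal groups. Round $t$ uses group $t\bmod\Lambda_K$, whose members we denote by $P^{(1)},\dots,P^{(\Lambda_K)}$. For an analytic function $F$ of the kernel, with $j$-th derivative $F^{(j)}$, define
$$\hat F=\sum_{j=0}^{\Lambda_K}\frac1{j!}F^{(j)}(\hat P)\big[P^{(1)}-\hat P,\dots,P^{(j)}-\hat P\big].\tag{7}$$
Let $\hat\varphi_t$ be this estimate for $F=\varphi'_t$. Let the *proposal* $\hat\pi_t(a|s)$ be this estimate for $F=x'_t(s,a)/\sum_{a'}x'_t(s,a')$. The derivatives exist by Lemma 5 applied at $\hat P$, and the rows of $\hat\pi_t$ sum to one. If a batch is incomplete or an entry is negative, the proposal is the uniform policy.

Finally, form $\check P_K$ in the same way as $\hat P_t$, but from the first $\lceil2^{\beta K}\Lambda_K^6\rceil$ transitions out of each pair. Let $\hat J_{-i}$ be the value of $J^*(B_{-i})$ under $\check P_K$, and put $\eta_K=\Lambda_K^2/d_K+2^{-\beta K/2}$.

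### 5.2 Policy and Payment Update

**Algorithm 1** (input: $\alpha,\beta,\zeta$ and the bids)

1. In rounds $t<2^{k_0}$, choose actions uniformly and charge nothing.
2. In round $t$ of episode $K\ge k_0$:
   - Use $\hat\pi_t$ if $\hat\pi_t(a|s)\ge\kappa\hat\rho_t(s,a)$ for all $s,a$. Otherwise *override* it with the uniform policy.
   - Compute bidder $i$'s *rebate* by clipping $\hat\varphi_t-\hat J_{-i}+\eta_K$ to $[0,1+2\eta_K]$. If data are missing, the rebate is zero.
   - Charge bidder $i$ her bid $b_i(s^t,a^t)$ minus her rebate.

The override guarantees enough exploration whatever errors occurred earlier.

**Lemma 6.** Let $K\ge k_0$. Outside an event of negligible probability, the following hold for all $2^{K-2}\le t<2^{K+1}$:
$$N_t\ge\frac{2^K\rho_K}{C\Lambda_K^2},\qquad|\hat P_t-P|_K\le\Lambda_K^{-3},\qquad\rho_K/C\le\hat\rho_t\le C\rho_K.$$

**Lemma 7.** Fix any bids and a round $t$ in episode $K\ge k_0$. Up to negligible errors, the law of $(s^t,a^t)$ is $x_t(B)$, and bidder $i$'s expected rebate is $\varphi_t(B)-h_{i,K}$. The number $h_{i,K}$ does not depend on $b_i$, and $|h_{i,K}-J^*(B_{-i})|\le3\eta_K$.

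## 6 Main Results

We now state the guarantees of Algorithm 1 and the limits on improving Theorems 1 and 2. The proofs are in Appendix E.

**Theorem 2.** Let $\beta\in[1/2,1)$ and $\zeta\in(0,1/2]$. For every kernel satisfying Assumption 1, Algorithm 1 has the following properties.

1. $\mathrm{Gain}_\gamma\le\zeta$ for every $\gamma\in[0,1)$.
2. $\mathrm{Gain}(T)\le\zeta+\widetilde O(T^{-\beta})$ for every $T$.
3. It is individually rational in every round.
4. For every $T$, $\texttt{Reg-SW}(T)\le\widetilde O(T^\beta)$. The seller's and bidders' regrets are $\widetilde O(T^\beta+T^{1-\beta/2})$ in absolute value.

**Remark 2.** For $\beta=1/2$, the exponent of the welfare regret is optimal even without incentives. Indeed, the model contains two-armed Bernoulli bandits with means near $1/2$, whose minimax regret is $\Omega(\sqrt T)$ [2]. For $\beta=2/3$, all three regrets have the order $T^{2/3}$ of [13, 15, 17], and the bound on the gain falls from $\widetilde O(T^{2/3})$ in [15] to $\zeta+\widetilde O(T^{-2/3})$.

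**Theorem 3 (Deterministic horizons).** There is a known MDP with two states, two actions, one bidder and $\alpha=1/4$ with the following property. Suppose that a mechanism has $\texttt{Reg-SW}(T)\le\mathcal R$ for all reward tables, where $1\le\mathcal R\le T/80$. Then
$$\mathrm{Gain}(T)+\frac1T\sum_{t=1}^T\mathrm{Gain}(t)\ge\frac c{\mathcal R}.$$

Thus regret $\widetilde O(T^\beta)$ with $\beta<1$ excludes $\mathrm{Gain}(T)=O(T^{-\beta'})$ for every $\beta'>\beta$. The exponent in Theorem 1(4) is therefore optimal. In particular, exact truthfulness at every horizon forces linear regret.

**Theorem 4 (Unknown kernel).** There is a family of MDPs with four states, two actions, one bidder and $\alpha=1/16$, indexed by $(p,q)\in(1/4,3/4)^2$, with the following property. Suppose that an online mechanism has $\mathrm{Gain}_\gamma=0$ for all $(p,q)$ in some nonempty open set and all $\gamma$ in some nondegenerate interval. Then, for every $(p,q)$ and $T$, some reward table gives
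$$\texttt{Reg-SW}(T)\ge T/512-c.$$

Hence $\zeta$ cannot be zero in Theorem 2(1). If $(p,q)$ is revealed, Theorem 1 gives exact truthfulness with polylogarithmic regret in the same market.

## 7 Conclusion

An efficient dynamic VCG mechanism does not need to know the bidders' discount factors. When the kernel is known, exact truthfulness for all of them costs only polylogarithmic regret. When the kernel must be learned without resets, exactness is impossible, but the total gain from misreporting can be made arbitrarily small at polylogarithmic cost. For unknown deterministic horizons, the optimal gain is inversely proportional to the regret, up to logarithmic factors. It remains open to obtain computationally efficient versions, to weaken Assumption 1, and to treat bidders who learn their own rewards during the auction.

## A Proofs of Lemmas in Section 3

### A.1 Proof of Lemma 1

Subtracting $\alpha$ from every entry of $P$ does not change its action on vectors with zero sum. Hence one step of any policy contracts such vectors by a factor $1-\alpha S\le1-\alpha$, as observed in [15].

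(a) Vectors in the range of $G$ have zero state marginals. So the state marginal of $x_t$ is the image of $x_{t-1}$ under $P$, and the claim follows by induction.

(b) Stationarity gives $G\rho=\rho-M\rho$, so $\sum_{l\ge0}M^lG\rho=\rho-\bar\rho$. Substitute this into (1).

(c) The matrix $M'$ associated with $P'$ preserves sums and contracts zero-sum vectors by a factor $1-\alpha/2$. The claims about $Q$ and $\bar\rho$ follow from
$$[z^j]Q=-\sum_{l>j}M'^lG,\qquad\bar\rho(P')=\bar\rho+\sum_{l\ge0}M'^l(M'-M)\bar\rho.$$
The second identity holds with any stationary policy in place of the uniform one. This gives the claim about $J^*$. ∎

### A.2 Proof of Lemma 2

A nonnegative $\rho$ lies in $\Delta(P)$ exactly when $\langle\rho,\Theta_P\lambda\rangle=J$ for all $\lambda=(J,V)$. Since $\bar\rho>0$, the maximizer is positive and is characterized by feasibility and (2).

Every $\rho\in\Delta(P)$ has state marginals at least $\alpha$. Choose actions $a(s)$ with $\rho(s,a(s))\ge\alpha/A$. For any $\lambda$, let $\psi(s)=(\Theta_P\lambda)(s,a(s))$. Averaging $\psi$ under the stationary law of this deterministic policy gives $|J|\le\|\psi\|_\infty$. Contraction of the span then gives $\max V-\min V\le2\|\psi\|_\infty/\alpha$. Therefore $\Xi=\operatorname{diag}(\rho)\Theta_P$ satisfies
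$$\|\lambda\|\le C\|\Xi\lambda\|\quad\text{for all }\lambda.\tag{8}$$

(a) By (2), $\Xi\lambda=\rho\xi+1/d$. Thus $\|\lambda\|\le C$, and then (2) gives $1/(d\rho)\le C$. Pairing (2) with an optimal occupancy measure and with $\rho$ gives
$$J^*(\xi)\le J=\langle\xi,\rho\rangle+m/d\le J^*(\xi)+m/d.$$
The last claim follows from
$$f_d=J-\frac md+\frac1d\sum_{s,a}\log\rho(s,a).\tag{9}$$

(b) Let $\rho'=\rho_{d'}(\xi;P)$. By (2), $\rho-\rho'$ is orthogonal to $1/(d\rho)-1/(d'\rho')$. Hence
$$\sum_{s,a}\Big(\frac{\rho}{d'\rho'}+\frac{\rho'}{d\rho}\Big)=\frac md+\frac m{d'}.$$
All terms are positive, so both ratios are at most $C$.

(c) Write $\rho'=\rho(1+u)$, $\lambda'=\lambda+\theta/d$ and $\Xi'=\operatorname{diag}(\rho)\Theta_{P'}$. Then $\|\Xi'-\Xi\|\le C\epsilon/d$. Feasibility and (2) at $(\xi',P')$ become
$$
\begin{aligned}
u+\Xi\theta&=\frac{u^2}{1+u}+d\rho(\xi'-\xi)-(\Xi'-\Xi)(d\lambda+\theta),\\
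\Xi^\top u&=-(\Xi'-\Xi)^\top(1+u).
\end{aligned}\tag{10}
$$
By (8), the linear map on the left has an inverse of norm at most $C$. The right side has norm at most $C\epsilon$ at the origin. On a ball of radius $r\le1/2$, its Lipschitz constant is at most $C(r+\epsilon)$.

For $\epsilon\le1/C$, the contraction principle gives a solution of norm at most $C\epsilon$. It is analytic, being a uniform limit of analytic iterates. For real data it is real and has $\rho'>0$, so it is the maximizer. The bound on $f_d$ follows from (9).

(d) Convexity and $\nabla f_d=\rho_d$ follow from the definition and uniqueness of the maximizer. By (8) and the implicit function theorem, $\rho_d$ is smooth at every real $\xi$. Linearizing (10) in the direction $v$ gives $u=d\,\Pi(\rho v)$, where $\Pi$ is the orthogonal projection onto $\ker\Xi^\top$. Hence $v^\top\nabla^2f_d\,v=d\|\Pi(\rho v)\|_2^2$. ∎

### A.3 Proof of Lemma 3

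The entire function $h(x)=6(x-\sin x)/x^3$ satisfies $c^{-1}/(1+x^2)\le h(x)\le12/x^2$ on the real line, and $h\ge1/2$ on $[-1,1]$. For complex $w$, we have $|h(w)|\le ce^{|\operatorname{Im}w|}/(1+|w|^2)$. It follows that $|h(x+w)|\le ce^{2|w|}h(x)$ for real $x$.

Cauchy's estimate on a circle of radius $j$ gives $|h^{(j)}|\le c^jh$. Leibniz's rule then gives $|(h^p)^{(j)}|\le(cp)^jh^p$. Moreover, for $p\ge10$,
$$\frac{\int_{|x|>10}|x|h^p}{\int h^p}\le\frac{50\,(0.24)^p}{p-1}\le e^{-p}.$$
Take $g(Z)$ proportional to $\prod_{j=1}^mh(10Z_j/\sigma)^p$. The tail bound follows by summing over the coordinate that attains $\|Z\|_\infty$. ∎

## B Proofs of Lemmas in Section 4

### B.1 Proof of Lemma 4

Multiplying the $l$-th factor of $w_k$ by $1-z$ gives $(1-z^{n_l})/n_l$. The absolute values of its coefficients sum to at most $2l/L_k$. For $l>L_k$, the factor $1-z$ alone satisfies the same bound. Since $(1-z)^jw_k$ has degree at most $H_k+j$ and $e^{1/H_k}\le2$,
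$$\|(1-z)^jw_k\|_{(k)}\le e\,j!\,(4/L_k)^j.\tag{11}$$

Expand
$$g_k(Z-(1-z)q)=\sum_\nu\frac{\partial^\nu g_k(Z)}{\nu!}(z-1)^{|\nu|}q^\nu.$$
Let $D=c\Lambda_k/\sigma_k$ be the derivative bound from Lemma 3. By (11), the terms with $|\nu|=j$, multiplied by $w_k$, have total norm at most $e\,\theta^jg_k(Z)$, where
$$\theta=4D\|q\|_{(k)}/L_k\le C\Lambda_k^{-6}\le\kappa/6 .$$
Summing over $j\ge1$ bounds $\mathcal E_Z$. With one more factor $1-z$, summing over $j\ge0$ gives $(4e/L_k)\sum_j(j+1)\theta^j\le44/L_k$. Finally, $\int\partial^\nu g_k=0$ for $\nu\ne0$, and the bounds above justify termwise integration. ∎

### B.2 Proof of Lemma 5

Part (a) follows from Lemma 2(b) and $\bar\rho\ge\alpha/A$, since $y_t$ is a convex combination of $\bar\rho$ and the recent $\rho_k$.

For (b) and (c), Lemma 4 with $q=Q^\top B$ gives
$$\mu_{k,Z}=g_k(Z)\,\tilde c_k\,(w_k+\mathcal E_Z),\qquad\int\mu_{k,Z}\,dZ=c_k.\tag{12}$$
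The support of $\tilde c_k$ implies that, for any series $F$,
$$\|[z^t]\tilde c_kF\|\le\begin{cases}0,&k>K,\\ \|F\|_{(k)},&k\text{ recent},\\ e^{-\Lambda_K/4}\|F\|_{(k)},&k\le K-2.\end{cases}\tag{13}$$
In the last case, only coefficients of $F$ of degree at least $2^{K-2}$ contribute, and $H_k\le H_K$.

(b) By (12), passing from (3)–(4) to (6) omits three contributions:

- the transient $\bar x_t-\bar\rho$, whose norm is at most $2(1-\alpha)^t$;
- the terms with $k\le K-2$;
- the integrals over $\|Z\|_\infty>\sigma_k$ for recent $k$.

We have $\|W\rho_k(B+Z)\|_{(k)}\le C$ and $|f_k(B+Z)|\le C+\|Z\|_\infty$. Thus (13) and Lemma 3 make all three negligible.

(c) Since $d_K\rho_K\ge1/C$, the rows of $P'$ are within $C\kappa$ of those of $P$. Hence Lemma 1(c) applies, (12) holds at $P'$, and $|\bar\rho(P')-\bar\rho|\le C\kappa\bar\rho$. For recent $k$ and $\|Z\|_\infty\le\sigma_k$, Lemma 2(b,c) shows that $\rho'=\rho_k(B+Z;P')$ is analytic and satisfies $|\rho'-\rho_k|\le C\kappa\rho_k$. Write
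$$\mu_{k,Z}W\rho'=g_k(Z)\big[c_k\rho'+\tilde c_k\mathcal E_Z\rho'+\tilde c_k(1-z)(w_k+\mathcal E_Z)Q\rho'\big].$$
At degree $t$, the first term in brackets is within $C\kappa\rho_k$ of $c_{k,t}\rho_k$. By (13) and Lemma 4, the second has absolute value at most $2\kappa\rho_k$, and the third at most $C/L_k\le\kappa\rho_k$. Integrate over $Z$ and use $\rho_k\le Cy_t$. This gives $|x'_t(P')-y_t|\le C\kappa y_t\le y_t/10$.

For the same $k$ and $Z$, Lemma 2 gives $|f_k(B+Z;P')-J^*(B)|\le C\Lambda_K/d_K$. Also $|[z^t]\mu_{k,Z}|\le2g_k(Z)$. If $K>k_0$, then $\bar c_t=0$, and the weights $[z^t]\mu_{k,Z}$ in (6) have total integral one up to a negligible error. This proves the bound on $\varphi'_t$. If $K=k_0$, the bound holds because $|\varphi'_t|\le C$ and $d_{k_0}\le16\Lambda_{k_0}$. ∎

## C Proof of Theorem 1

**Feasibility.** For $t<2^{k_0}$, we have $x_t=\bar x_t$. For later $t$, Lemma 5 and $y_t\ge1/(Cd_K)$ give $y_t/2\le x_t\le2y_t$. By Lemma 1(b), all coefficients of $(I-zM)(X-\bar X)$ lie in the range of $G$. Lemma 1(a) now shows that the mechanism is well defined and that $(s^t,a^t)$ has law $x_t(B)$.

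**Truthfulness.** The $k$-th terms of (3) and (4) start at degree $2^k$. By (12), the norms of their coefficients sum to at most $C2^k$. So both series converge at every $\gamma\in[0,1)$. Shifting $Z$ by the real vector $(1-\gamma)Q(\gamma)^\top B$ gives
$$\Phi(\gamma;B)=\Big\langle B,\bar X(\gamma)-\sum_kc_k(\gamma)\bar\rho\Big\rangle+\sum_kc_k(\gamma)\int f_k\big(W(\gamma)^\top B+Z\big)g_k(Z)\,dZ.\tag{14}$$
Since $c_k(\gamma)\ge0$, this function is convex in $B$. The same shift in (3) shows that its gradient is $X(\gamma;B)$.

Put $v=r_i-b_i$. By (5), bidder $i$'s discounted utility is
$$\langle v,X(\gamma;B)\rangle+\Phi(\gamma;B)-\Phi(\gamma;B_{-i})\le\Phi(\gamma;B+v)-\Phi(\gamma;B_{-i}).$$
The right side is her utility from bidding $r_i$. Thus $\mathrm{Gain}_\gamma=0$.

**Individual rationality.** Integrate the gradient from $B_{-i}$ to $B$ and compare coefficients of $\gamma^t$. This gives
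$$\varphi_t(B)-\varphi_t(B_{-i})=\int_0^1\langle b_i,x_t(B_{-i}+\theta b_i)\rangle\,d\theta\in[0,1].$$
Hence $-1\le p_i^t\le b_i(s^t,a^t)$. The expected discounted payment is $\langle b_i,X(\gamma;B)\rangle-\Phi(\gamma;B)+\Phi(\gamma;B_{-i})$, which is nonnegative by convexity.

**Regret.** Let $K>k_0$, and take $(J,V)$ from (2) with $\xi=B$ and $d=d_K$. For $t$ in episode $K$, pairing (2) with $x_t$ gives
$$J-\langle B,x_t\rangle=\Big\langle\frac1{d_K\rho_K},x_t\Big\rangle+\mathbb E\big[V(s^{t+1})-V(s^t)\big].$$
The first term on the right lies in $[0,C/d_K]$, because $x_t\le C\rho_K$. The second telescopes. So any initial segment of the episode contributes at most $C2^K/d_K$ to the absolute welfare regret.

By Lemma 5, a truthful bidder's utility in each round is within $C\Lambda_K/d_K$ of $J^*(R)-J^*(R_{-i})$. The first $2^{k_0+1}$ rounds contribute $\widetilde O(1)$ to each regret. Summing over episodes proves part 3.

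**Deterministic horizons.** If $T\le2^{k_0+1}$, the bound $\mathrm{Gain}(T)\le2T$ suffices. Otherwise let $t=T-1$ lie in episode $K>k_0$. Put $q=Q^\top v$ and $\mathsf H_{k,Z}=\nabla^2f_k(B+Z)$. By (14), the second derivative of $\Phi(\gamma;\cdot)$ in direction $v$ is the value at $\gamma$ of
$$\mathcal H(z;B)=\sum_k\int\mu_{k,Z}\,\big(v+(1-z)q\big)^\top\mathsf H_{k,Z}\big(v+(1-z)q\big)\,dZ.$$
Taylor's formula and comparison of coefficients show that the gain over $T$ rounds equals
$$-\int_0^1(1-\theta)\,[z^t]\frac{\mathcal H(z;B+\theta v)}{1-z}\,d\theta.$$
It suffices to bound $[z^t]\mathcal H(z;B)/(1-z)$ from below, uniformly in $B\in[0,n+1]^m$ and $\|v\|_\infty\le1$. Dropping subscripts, its integrand is
$$(v^\top\mathsf Hv)\,[z^t]\frac{\mu}{1-z}+2v^\top\mathsf H\,[z^t](\mu q)+[z^t]\big((1-z)\mu\,q^\top\mathsf Hq\big).\tag{15}$$

By (12), $[z^t]\mu/(1-z)$ is within $\kappa2^{k+1}g_k(Z)$ of $g_k(Z)\sum_{u\le t}c_{k,u}$. It is therefore at least $2^{k-2}g_k(Z)$ for $k<K$, and at least $-\kappa2^{K+1}g_K(Z)$ for $k=K$.

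For $k\le K-2$, the first term of (15) is nonnegative, and the other two have negligible integrals by (13). For recent $k$, the region $\|Z\|_\infty>\sigma_k$ contributes a negligible amount.

In the remaining region, Lemma 2(b–d) shows that $v^\top\mathsf Hv$ is within a factor $C$ of $\chi^2:=v^\top\nabla^2f_K(B)v$, where $\chi\ge0$. By Cauchy–Schwarz and $0\preceq\mathsf H\preceq d_kI$, the second term has size at most $C\chi\sqrt{d_K}\,g_k(Z)$. By Lemma 4, the third has size at most $C(d_K/L_K)g_k(Z)$. Up to a negligible error, the total is at least
$$(1/C-C\kappa)2^K\chi^2-C\chi\sqrt{d_K}-Cd_K/L_K\ge-Cd_K/L_K.$$
The last step minimizes over $\chi$ and uses $L_K\le2^K$. Since $d_K/L_K\le2^{-\beta K}$, part 4 follows. ∎

## D Proofs of Lemmas in Section 5

Write $\Lambda=\Lambda_K$. Since $\beta\ge1/2$, we have $d_K\le2^{K/2}\Lambda^{-10}$.

We generate the MDP by drawing, for each pair $(s,a)$, an infinite list of independent successor states. The $j$-th visit uses the $j$-th entry. The law of these lists does not depend on the bids. Given the history at a fixed round, the unused entries are again independent draws from the rows of $P$.

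Let $\mathcal F_t$ be the history through $(s^t,a^t)$. For adapted variables $Y_t\in[0,1]$ and a fixed range of rounds, with probability at least $1-e^{-\Lambda}$,
$$\sum_t\mathbb E[Y_t|\mathcal F_{t-1}]\le2\sum_tY_t+2\Lambda.\tag{16}$$
Indeed, $e^{-y}\le1-y/2$ on $[0,1]$, so $\exp\sum_t(\frac12\mathbb E[Y_t|\mathcal F_{t-1}]-Y_t)$ is a supermartingale.

### D.1 Proof of Lemma 6

Put $N_t^+=\max(N_t,1)$. Apply Hoeffding's inequality to all initial segments of the lists of length at most $2^{K+1}$. Outside an event of negligible probability,
$$\|\hat P_t(\cdot|s,a)-P(\cdot|s,a)\|\le C\sqrt{\Lambda/N_t^+(s,a)}\quad\text{for all }s,a\text{ and }t<2^{K+1}.\tag{17}$$

Both $N_t$ and $\hat\rho_t$ are $\mathcal F_{t-1}$-measurable. Every policy used by the algorithm, including the uniform one, is at least $\kappa\hat\rho_t$. Assumption 1 therefore gives
$$\mathbb P\big((s^t,a^t)=(s,a)\mid\mathcal F_{t-1}\big)\ge\alpha\kappa\hat\rho_t(s,a).\tag{18}$$

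Apply (16) over episode $K-3$ with $Y_t=1/N_t^+(s^t,a^t)$. At the $j$-th visit to a pair, its count is at least $j-2$. Thus $\sum_tY_t\le m(K+3)$. By (18), some round $\tau$ of that episode satisfies
$$\sum_{s,a}\frac{\hat\rho_\tau(s,a)}{N_\tau^+(s,a)}\le C\Lambda^22^{-K}.$$
Together with (17), this yields
$$d_{K-3}\,\hat\rho_\tau(s,a)\|\hat P_\tau(\cdot|s,a)-P(\cdot|s,a)\|\le C\Lambda^{-8}.$$

Apply Lemma 2(c) with center $\hat P_\tau$, which satisfies Assumption 1. It gives $\rho_{K-3}\le2\hat\rho_\tau$. By Lemma 2(b), $N_\tau^+\ge2^K\rho_K/(C\Lambda^2)$, and this lower bound exceeds one. Counts only increase, which proves the first claim. The second follows from (17). The third follows from Lemma 2(b,c) with center $P$. ∎

### D.2 Proof of Lemma 7

**The data suffice.** By (16), (18) and Lemma 6, each pair is visited at least $2^K\hat\rho(s,a)/(C\Lambda)$ times during the collection rounds, except with negligible probability. Here we used $2^K\hat\rho\ge2^K/(Cd_K)\ge\Lambda^{10}/C$. The batches require at most $2\Lambda^{-8}2^K\hat\rho(s,a)$ visits.

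Lemma 6 also gives $N_{2^K}\ge2^{\beta K}\Lambda^8/C$, which suffices for $\check P_K$. We may therefore analyze estimators computed directly from the lists. They agree with the actual estimators except with negligible probability.

**Accuracy and bias.** Condition on the history at the start of round $2^{K-1}$, and suppose that the pilot satisfies the bounds of Lemma 6. The kernels $P^{(j)}$ are independent with mean $P$. By Hoeffding's inequality, with probability at least $1-C\Lambda e^{-\Lambda^2}$, every member of the group satisfies
$$|P^{(j)}-P|_K\le C\Lambda^{-4}\le\Lambda^{-3}.\tag{19}$$

Suppose that $F$ is analytic on $|P'-P|_K\le2\kappa$ and satisfies $|F-F_0|\le F_1$ there, for constants $F_0,F_1$. Apply Cauchy's formula to $F(\hat P+\sum_{l\le j}z_lh_l)$ with radii $\kappa/(j|h_l|_K)$. For $j\ge1$ it gives
$$\frac1{j!}\big|F^{(j)}(\hat P)[h_1,\dots,h_j]\big|\le F_1\prod_{l=1}^j\frac{e|h_l|_K}\kappa .$$
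This has three consequences.

- On the event (19), each factor is at most $\kappa$, so $|\hat F-F_0|\le2F_1$.
- By independence, $\mathbb E\hat F$ is the Taylor polynomial of $F$ about $\hat P$, evaluated at $P$. Hence $|\mathbb E\hat F-F(P)|\le F_1\kappa^\Lambda$.
- We always have $|P^{(j)}-\hat P|_K\le2d_K$, so $|\hat F-F_0|\le F_12^{K\Lambda+1}\le F_1e^{\Lambda^2/2}$. Thus failure of (19) contributes negligibly to the expectations below.

For the policy, Lemma 5 allows $F_0=y_t(s,a)/\sum_{a'}y_t(s,a')$ and $F_1=2F_0/9$. On (19), this gives $\hat\pi_t(a|s)\ge y_t(s,a)/2\ge\rho_K(s,a)/C$. By Lemma 6, an override has negligible probability. By Lemma 5(b), the conditional mean of the proposal is within a negligible distance of the offline policy $\pi_t$.

For $\varphi'_t$, take $F_0=J^*(B)$ and $F_1=C\Lambda/d_K$. Then $\hat\varphi_t$ estimates $\varphi_t(B)$ with negligible bias. On (19), it is within $\Lambda^2/d_K$ of $J^*(B)$.

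**Allocation.** Consider the $\ell=\Lambda_{K-1}$ rounds ending at $t$. Since $t-\ell\ge3\cdot2^{K-2}$, all their proposals are determined before the first of these rounds. Let $\mathcal L$ map $\ell$ policies to the law of the last state-action pair when they are run from a fixed state. Changing that state changes the law by at most $2(1-\alpha)^{\ell-1}$. Since overrides have negligible probability, the law of $(s^t,a^t)$ is within a negligible distance of
$$\mathbb E\,\mathcal L(\hat\pi_{t-\ell+1},\dots,\hat\pi_t),$$
where proposals before round $2^{k_0}$ are uniform.

The map $\mathcal L$ is affine and Lipschitz in each policy separately. Condition on the history at the start of round $2^{K-1}$. The proposals of episode $K-1$ are then fixed. Those of episode $K$ use distinct groups, so their versions computed from the lists are independent. We may replace them by their means, and hence by the offline policies, at negligible cost.

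If $K>k_0$, repeat this step for episode $K-1$, conditioning at round $2^{K-2}$. We obtain $\mathcal L(\pi_{t-\ell+1},\dots,\pi_t)$, which is within $2(1-\alpha)^{\ell-1}$ of $x_t(B)$.

**Rebate.** By Hoeffding's inequality and Lemma 1(c), $|\hat J_{-i}-J^*(B_{-i})|\le2^{-\beta K/2}$ except with negligible probability. Since $0\le J^*(B)-J^*(B_{-i})\le1$, clipping has negligible probability. Take $h_{i,K}=\mathbb E\hat J_{-i}-\eta_K$, with $\hat J_{-i}$ computed from the lists. It uses a fixed number of initial entries of each list, so its law does not depend on $b_i$. ∎

## E Proofs of Theorems 2–4

### E.1 Proof of Theorem 2

Before round $2^{k_0}$, neither the online nor the offline expected utility depends on the bids. In episode $K\ge k_0$, Lemma 7 gives
$$u_{i,t}(b)=\langle r_i-b_i,x_t(B)\rangle+\varphi_t(B)-h_{i,K}$$
up to an error of at most $\zeta8^{-K}$. This expression differs from the offline utility by a term independent of $b_i$. So, for any weights in $[0,1]$, the online gain exceeds the offline gain by at most $2\sum_{K\ge4}2^K\zeta8^{-K}\le\zeta$. Parts 1 and 2 now follow from Theorem 1. Part 3 holds because rebates are nonnegative.

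The welfare bound also follows from Lemma 7 and Theorem 1. By Lemmas 5 and 7, a truthful bidder's expected utility in round $t$ is within $C\eta_K$ of her VCG utility. Summing $2^K\eta_K$ over episodes gives $\widetilde O(T^\beta+T^{1-\beta/2})$. The seller's regret is the difference of the other two. ∎

### E.2 Proof of Theorem 3

Let $s,a\in\{0,1\}$, $s^0=0$, $r_0=0$ and $P(1|s,a)=1/4+a/2$. Put $h=1/8$. Consider the types $\theta=(v,y)$ with $|v|\le1/8$ and $y\in\{0,h\}$, whose reward tables are
$$r(s,a)=\tfrac12+(v-y)a+2ys .$$
For a reported type, let $\iota_t=\mathbb P(a^t=1)$ and $I_t=\sum_{u<t}\iota_u$. The expected reward of type $\theta$ over $t\ge1$ rounds is
$$\frac t2+\frac{y(t-1)}2+\langle\theta,F_t\rangle,\qquad F_t=(I_t,-\iota_{t-1}).$$
Also $J^*=(1+y)/2+\max(v,0)$. The regret assumption therefore gives
$$I_T(v,y)\le\mathcal R/|v|\quad(v<0),\qquad I_T(v,y)\ge T-\mathcal R/v\quad(v>0).\tag{20}$$

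Write $\epsilon_t=\mathrm{Gain}(t)\ge0$. For a cycle of types $\theta_0,\dots,\theta_N=\theta_0$, add the inequalities for type $\theta_{j+1}$ reporting $\theta_j$. The payments cancel, leaving
$$\sum_{j<N}\langle\theta_{j+1}-\theta_j,F_t(\theta_j)\rangle\le N\epsilon_t.\tag{21}$$
Let $l=\lceil8\mathcal R\rceil+1$, so that $l\le10\mathcal R\le T/8$. Put $v_j=j/T$ and
$$Y_t=\sum_{j=-l}^{l-2}\big[I_t(v_{j+2},h)-I_t(v_j,0)\big].$$

**Upper bound on $Y_T$.** Apply (21) to each two-cycle formed by $(v_j,0)$ and $(v_{j+2},h)$, and sum over $j$. This gives $h(Y_t-Y_{t-1})-2Y_t/T\le4l\epsilon_t$, that is,
$$(1-16/T)Y_t\le Y_{t-1}+32l\epsilon_t .$$
Since $Y_0=0$ and $(1-16/T)^{-T}\le2^{32}$, we obtain $Y_T\le2^{37}l\sum_{t\le T}\epsilon_t$.

**Lower bound on $Y_T$.** Apply (21) at horizon $T$ to the cycle that passes from $v_{-l}$ to $v_l$ along $y=0$ and returns along $y=h$. It has $4l+2$ edges, and its two vertical edges contribute at least $-h$. Hence
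$$\frac1T\big[Y_T+I_T(v_{-l+1},h)-I_T(v_{l-1},0)\big]\ge-h-(4l+2)\epsilon_T.$$
By (20), $I_T(v_{-l+1},h)\le T/8$ and $I_T(v_{l-1},0)\ge7T/8$. Thus $Y_T/T\ge5/8-(4l+2)\epsilon_T$. Combining the two bounds with $l\le10\mathcal R$ proves the theorem. ∎

### E.3 Proof of Theorem 4

The state is $(e,w)\in\{0,1\}^2$, starting at $(0,0)$. The component $e$ is an exogenous chain with transition matrix
$$\begin{pmatrix}p&1-p\\1-q&q\end{pmatrix}.$$
Independently, the next value of $w$ is one with probability $1/4+a/2$. Let $r_0=0$. For $\theta\in[0,1/2]^2$, consider the reward table
$$r(e,w,a)=\tfrac12-\theta_1a\,\mathbb I\{e=0\}+\theta_2w\,\mathbb I\{e=1\}.$$
For a report $\theta$, let $\iota_t(\theta)=\mathbb P(e^t=0,a^t=1)$ and $o_t(\theta)=\mathbb P(e^t=1,w^t=1)$.

**Truthfulness gives a polynomial identity.** If $\mathrm{Gain}_\gamma=0$, then $\sum_t\gamma^t(-\iota_t,o_t)$ is a bounded subgradient of the truthful utility, which is convex in $\theta$. Its integral around the rectangle $[1/64,1/32]\times[0,1/2]$ is therefore zero. This holds for an interval of $\gamma$, so it holds for each coefficient. Thus $\mathcal C_0+\mathcal C_1=0$ for each $t$, where
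$$\mathcal C_0=\int_{1/64}^{1/32}\big[\iota_t(\theta_1,\tfrac12)-\iota_t(\theta_1,0)\big]d\theta_1,\qquad\mathcal C_1=\int_0^{1/2}\big[o_t(\tfrac1{32},\theta_2)-o_t(\tfrac1{64},\theta_2)\big]d\theta_2.$$

Given the path $e^0,\dots,e^t$, the law of $(w^t,a^t)$ does not depend on $(p,q)$. Therefore $\mathcal C_j$ is a fixed linear combination of the probabilities
$$p^{n_{00}}(1-p)^{n_{01}}(1-q)^{n_{10}}q^{n_{11}}\tag{22}$$
of paths that end at $e^t=j$. Here $n_{ab}$ counts transitions from $a$ to $b$. The polynomial $\mathcal C_0+\mathcal C_1$ vanishes on an open set, so it vanishes for all real $p,q$.

**The two terms vanish separately.** Let $\lambda=p+q-1\ne0$ and substitute $(p',q')=(p/\lambda,q/\lambda)$. These numbers need not be probabilities, but the polynomial identity still applies. They satisfy
$$1-p'=-(1-q)/\lambda,\qquad1-q'=-(1-p)/\lambda.$$
Because the chain is never reset, a path ending at $0$ has $n_{01}=n_{10}$, and a path ending at $1$ has $n_{01}=n_{10}+1$. The substitution multiplies (22) by $\lambda^{-t}$ in the first case and by $-\lambda^{-t}(1-q)/(1-p)$ in the second. Hence
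$$\mathcal C_0-\frac{1-q}{1-p}\,\mathcal C_1=0.$$
Together with $\mathcal C_0+\mathcal C_1=0$, this forces $\mathcal C_0=0$. By continuity, the same holds when $\lambda=0$.

**Regret.** Fix $\theta_1\in[1/64,1/32]$. For type $(\theta_1,0)$, the regret is at least $\frac1{64}\sum_{t<T}\iota_t(\theta_1,0)$.

For type $(\theta_1,1/2)$, choosing $a=1$ when $e=0$ has net expected value $(1-p)/4-\theta_1\ge1/32$, counting its effect on the next round. Choosing $a=1$ when $e=1$ has nonnegative net value. The policy that always chooses $a=1$ earns at most $TJ^*+c$. Comparison with this policy shows that the regret is at least
$$\frac1{64}\sum_{t<T}\big[\mathbb P(e^t=0)-\iota_t(\theta_1,\tfrac12)\big]-c.$$

Add the two bounds and average over $\theta_1$. The terms involving $\iota_t$ cancel because $\mathcal C_0=0$ for every $t$. Since $\mathbb P(e^t=0)\ge1/4$, the average of the sum is at least $T/256-c$. Some type therefore has regret at least $T/512-c$. ∎
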